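# A Dichotomy for Envy Notions with Initial Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents enter an allocation of indivisible resources with different initial utilities, those who start behind should be compensated, but the agents may disagree on how much is due. Boehmer and Kreisel showed that two adaptations of envy-freeness up to one resource (EF1) are unsatisfiable for this reason, and found a third that is always satisfiable. We study the class of notions that specify, for each pair of agents, a tolerated difference and the agents whose utilities may measure it. For positive additive utilities, we prove a dichotomy. Either a notion fails on identical resources, even if a constant fraction of them may be disregarded, or every instance has a complete, fractionally Pareto-optimal allocation that satisfies it. An explicit condition on cycles of agents separates the two cases. When the tolerances are the differences in initial utility, the class has a unique strongest satisfiable notion. For integer inputs, we compute a Pareto-optimal allocation satisfying it in pseudo-polynomial time. Finally, we answer two questions about the direct adaptation of EF1: the existence of a complete allocation satisfying it is decidable in polynomial time for identical resources and NP-complete for 0/1 utilities.

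## 1 Introduction

Programs that distribute treatments, tutoring or housing rarely serve people who start from the same position. If the recipients are to end up equally well off, those who start behind must receive more. The standard criterion for indivisible resources, envy-freeness up to one resource (EF1), cannot express this, because it compares bundles only.

Boehmer and Kreisel (2026) therefore give each agent an *initial utility*. Their work exposes a basic difficulty. A gap between two agents is measured in utility but closed with resources, and the agents convert one into the other at different rates. A fairness notion has to say whose rate counts.

They examine three answers for the case where a richer agent looks at a poorer one. Using the richer agent's utilities gives *EF1-init*, which may be unsatisfiable. Using the poorer agent's utilities fails as well. Their notion *min-EF1-init* takes, for each resource, the least utility of anyone who starts behind the richer agent, and a complete allocation satisfying it always exists. They expect that nothing much stronger is possible, and ask whether satisfiable notions can do more for agents who start ahead.

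Behind these three cases lies a general question: which ways of measuring compensation can always be met, and at what cost in efficiency?

### 1.1 Our Contributions

Unless stated otherwise, utilities are additive and strictly positive.

In Section 3, we define a class of envy notions. Each ordered pair of agents has a *tolerance* and a set of *judges*, one of whom translates the tolerance into resources. The class contains versions of EF1 and of the three notions above. Its tolerances are arbitrary, so it also covers agents who disagree about their starting positions.

Our main result (Theorem 3.2) is that identical resources are the only obstacle to satisfying such a notion. A notion that can always be met on identical resources can be met on every instance, by a fractionally Pareto-optimal allocation. Every other notion fails by a linear number of resources. The theorem also holds on restricted domains of utilities. Its positive half extends to separable concave utilities, and it holds for chores when every agent is their own judge.

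In Section 4, we take the tolerances to be the differences in initial utility. A notion is then always satisfiable if and only if each agent's envy of a poorer agent may be judged by *everyone* who starts behind them. The resulting strongest notion can be combined with a further guarantee for richer agents, which min-EF1-init lacks. We give a pseudo-polynomial algorithm that achieves both, together with Pareto optimality. When utility ratios are bounded, we also determine the exact trade-off between protecting poorer and richer agents.

Our notions differ from min-EF1-init in one respect that should be stressed. The part of a bundle that is counted as compensation may include fractions of resources, although the allocation itself is integral. Some such change is necessary, since min-EF1-init is incompatible with fractional Pareto optimality (Example 4.2).

In Section 5, we settle the complexity of deciding whether a complete EF1-init allocation exists in the two special cases that Boehmer and Kreisel leave open.

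### 1.2 Related Work

The closest work is that of Boehmer and Kreisel (2026). The model is theirs, as is the idea of bounding compensation by the utilities of third parties. Their efficiency requirement for envy-based notions is completeness. Prakash HV et al. (2025) and Deligkas et al. (2025) study the complexity of completing a fixed partial allocation. Bentert et al. (2025) and C.-C. Lin et al. (2026) resolve envy by adding goods. For one divisible good, the conflict between envy-freeness and compensation for handicaps is classical (Fleurbaey, 1994). Our cycle condition is analogous to the condition for envy-freeness with subsidies (Halpern and Shah, 2019).

Without initial utilities, EF1 for additive goods is compatible with Pareto optimality (Caragiannis et al., 2019) and with fractional Pareto optimality (Barman et al., 2018). Mahara (2025) proved the same for chores. The existence statements of these papers, for positive values, are the case of our results in which all tolerances are zero. Finding an EF1 and fractionally Pareto-optimal allocation is now known to be strongly polynomial for goods and PPAD-complete for chores; see Shah (2026), who also treats goods with copies. For general submodular utilities, EF1 and Pareto optimality are incompatible (Mackenzie and Suzuki, 2026).

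Our existence proof applies a fixed-point theorem to the efficient allocations. This approach goes back to Varian (1974). It was developed for indivisible items by Igarashi and Meunier (2025), Mahara (2025), Barman and Verma (2025), and Z. Lin et al. (2026). Rounding along a forest of ties is also standard (Barman and Krishnamurthy, 2019; Mahara, 2025). The price arguments in these papers aim at equal spending or at spending in fixed proportions. In our setting the correct spending depends on the prices, and we prove a lemma that permits any continuous dependence.

## 2 Preliminaries

Let $A=\{1,\dots,n\}$ be a set of $n\ge2$ agents and $R$ a set of $m\ge1$ indivisible resources. Agent $i$ has utility $u_i(r)>0$ for resource $r$, extended additively to bundles. A *portion* of a bundle $B$ is a vector $Y\in[0,1]^B$, and $B-Y$ is the rest of $B$. Utilities and prices extend linearly to portions.

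An allocation $X=(X_1,\dots,X_n)$ consists of disjoint bundles and is *complete* if they cover $R$. A *reduction* of $X$ deletes one resource from each nonempty bundle. We write $X_j^-$ for what remains of $X_j$.

A complete allocation is *Pareto-optimal* (PO) if no complete allocation is at least as good for every agent and better for one. It is *fractionally Pareto-optimal* (fPO) if this remains true when resources may be split. An allocation that maximizes $\sum_i z_iu_i(X_i)$ over fractional allocations, for some positive weights $z$, is fPO.

The *type* of a resource $r$ is the vector $(u_i(r))_{i\in A}$. Resources are *identical* if they have the same type. A *domain* is a nonempty set $V\subseteq\mathbb R^n_{>0}$ that is closed under positive scaling and coordinatewise maxima. An instance is *over* $V$ if all its types lie in $V$.

**Initial utilities.** Agent $i$ has initial utility $b_i\ge0$. Let $P_i=\{k:b_k<b_i\}$. The following definitions are due to Boehmer and Kreisel.

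An allocation is *EF1-init* if, for all $i,j$ with $X_j\ne\emptyset$, some $r\in X_j$ satisfies
$$b_i+u_i(X_i)\ge b_j+u_i(X_j\setminus\{r\}).$$
*Min-EF1-init* keeps this requirement when $b_i\le b_j$. When $b_i>b_j$, it asks instead for $r\in X_j$ and $X^*\subseteq X_j$ with
$$\sum_{r'\in X^*}\min_{k\in P_i}u_k(r')<b_i-b_j\qquad\text{and}\qquad u_i(X_i)\ge u_i\big(X_j\setminus(X^*\cup\{r\})\big).$$

**The KKM theorem** (Knaster et al., 1929). Let $F_1,\dots,F_n$ be closed subsets of a simplex with $n$ vertices. Suppose every point lies in some $F_j$ for which its $j$-th barycentric coordinate is positive. Then the sets have a common point.

## 3 Which Envy Notions Are Satisfiable?

We define the class of notions and state the dichotomy in Section 3.1. We prove it in Section 3.2 and extend it in Section 3.3.

### 3.1 Tolerances and Judges

**Definition 3.1.** An *envy notion* gives each ordered pair $i\ne j$ a *tolerance* $\tau_{ij}\in\mathbb R$ and a nonempty set of *judges* $J_{ij}\subseteq A$, where $J_{ij}=\{i\}$ if $\tau_{ij}\le0$. An allocation *satisfies* the notion if it has a reduction such that, for all $i\ne j$ with $X_j\ne\emptyset$:

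- **(N1)** If $\tau_{ij}\le0$, then $u_i(X_i)+\tau_{ij}\ge u_i(X_j^-)$.
- **(N2)** If $\tau_{ij}>0$, then there is a judge $k\in J_{ij}$ such that $u_i(X_i)\ge u_i(X_j^--Y)$ for every portion $Y$ of $X_j^-$ with $u_k(Y)\ge\tau_{ij}$.

A negative tolerance is a claim by $i$ to receive more than $j$. A positive tolerance lets $j$ receive compensation. Once any portion that the judge considers sufficient is set aside, $i$ must not envy the rest.

If $J_{ij}=\{i\}$, then (N2) is equivalent to the inequality in (N1). We call a notion *self-judged* if $J_{ij}=\{i\}$ for all pairs. The self-judged notion with $\tau_{ij}=b_i-b_j$ is EF1-init, strengthened so that all agents disregard the same resource of $X_j$. Taking $J_{ij}=\{j\}$ or $J_{ij}=P_i$ for $b_i>b_j$ gives counterparts of the other two notions of Boehmer and Kreisel. If the agents already own bundles $B_1,\dots,B_n$ that they value differently, one can take $\tau_{ij}=u_i(B_i)-u_i(B_j)$.

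Suppose that a single divisible good is distributed, and agent $k$ values one unit at $v_k$. The notion then lets $j$'s amount exceed $i$'s by at most
$$\ell_{ij}(v)=\frac{\tau_{ij}}{\min_{k\in J_{ij}}v_k}.$$
Regard $\ell_{ij}(v)$ as the length of the arc $(i,j)$ in the complete directed graph on $A$. The notion is *consistent on* $V$ if there is no cycle of negative length for any $v\in V$.

**Theorem 3.2.** *Fix an envy notion and a domain $V$.*

1. *If the notion is consistent on $V$, then every instance over $V$ has a complete fPO allocation that satisfies it.*
2. *Otherwise there is $\delta>0$ with the following property. For every $m\ge1/\delta$, some instance over $V$ with $m$ identical resources has no complete allocation satisfying the notion, even if a reduction may delete up to $\delta m$ resources from each bundle.*

On the unrestricted domain, consistency is a finite combinatorial condition.

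**Proposition 3.3.** *A notion is consistent on $\mathbb R^n_{>0}$ if and only if every directed cycle $Z$ and every set $S\subseteq A$ satisfy*
$$\sum_{(i,j)\in Z:\ J_{ij}\cap S\ne\emptyset}\tau_{ij}\ \ge\ 0.\tag{H}$$

*Proof.* Given $v$, let $S_t=\{k:1/v_k>t\}$. Then
$$\ell_{ij}(v)=\int_0^\infty\tau_{ij}\,\mathbf 1[J_{ij}\cap S_t\ne\emptyset]\,dt,$$
so (H) implies consistency. Conversely, set $v_k=1$ on $S$ and let $v_k\to\infty$ outside $S$. The length of $Z$ tends to the sum in (H). ∎

### 3.2 Proof of Theorem 3.2

Prices turn all resources into a single good, namely money, and a consistent notion can be met when dividing money. However, the right division depends on what money is worth to each agent, which depends on the prices in turn. We first show that suitable prices suffice. We then prove a lemma that resolves the circularity at the cost of one resource per bundle.

#### 3.2.1 Price Certificates

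Fix an allocation and a reduction. A *certificate with error* $E\ge0$ consists of prices $p\in\mathbb R^R_{>0}$ and rates $v\in\mathbb R^n_{>0}$ such that:

- **(P1)** $u_i(Y)\le v_i(p(Y)+E)$ for every agent $i$ and portion $Y$ of $R$, and $u_i(r)=v_ip_r$ for all $r\in X_i$.
- **(P2)** $p(X_j^-)\le p(X_i)+\ell_{ij}(v)+E$ for all $i\ne j$ with $X_j\ne\emptyset$.

We need $E>0$ only for the algorithm in Section 4.2.

**Observation 3.4.** *Given a certificate with error $E$, agent $i$'s inequalities in (N1) and (N2) hold up to an additive error of $3Ev_i$. Any $k\in J_{ij}$ with minimum $v_k$ can serve as judge.*

*Proof.* If $\tau_{ij}\le0$, then
$$u_i(X_j^-)\le v_i\big(p(X_i)+\tau_{ij}/v_i+2E\big)=u_i(X_i)+\tau_{ij}+2Ev_i.$$
If $\tau_{ij}>0$ and $u_k(Y)\ge\tau_{ij}$, then $p(Y)\ge\ell_{ij}(v)-E$ by (P1). Hence
$$u_i(X_j^--Y)\le v_i\big(p(X_j^-)-p(Y)+E\big)\le u_i(X_i)+3Ev_i.\qquad∎$$

#### 3.2.2 The Transfer Lemma

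For use in Section 3.3, we allow resource $r$ to have $s_r\ge1$ copies. Bundles are then integer vectors, and a reduction deletes one copy. Theorem 3.2 needs only $s_r=1$.

Suppose we are given coefficients $a_{ir1}\ge\dots\ge a_{irs_r}>0$. For weights $z\in\mathbb R^n_{>0}$, agent $i$ places the *bids* $z_ia_{irh}$, $h=1,\dots,s_r$, on $r$. In a complete allocation, the bids with $h\le X_{ir}$ *win*. The allocation is *$z$-optimal* if, on each resource, every winning bid is at least every losing bid.

In the lemma, $y$ is a division of money. The set $C_j$ contains the situations in which $j$'s share is acceptable.

**Lemma 3.5 (Transfer Lemma).** *Let $p:\mathbb R^n_{>0}\to\mathbb R^R_{>0}$ be continuous, and let $C_1,\dots,C_n$ be relatively closed sets covering $\mathbb R^n_{>0}\times\mathbb R^n_{\ge0}$. Then there are a pair $(z,y)$, a $z$-optimal allocation $X$ and a reduction such that, at prices $p(z)$:*

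1. *$p(X_i^-)\le y_i\le p(X_i)$ for every agent $i$;*
2. *$(z,y)\in C_j$ whenever $X_j\ne\emptyset$.*

Spending jumps when a resource changes hands. We remove the jump by withholding the resource gradually from the old winner before releasing it to the new one. Thus no copy is ever shared, which makes the final rounding possible.

*Proof.* Choose $\eta>0$ with $\eta\max a<(\min a)/n$, and consider the simplex
$$\Delta=\Big\{z:\sum_iz_i=1,\ z_i\ge\eta\text{ for all }i\Big\}.$$
At each $z\in\Delta$, some agent has weight at least $1/n$. All bids of that agent exceed all bids of an agent with weight $\eta$. So an agent with weight $\eta$ receives nothing in a $z$-optimal allocation.

We will find $z$ in $\Delta$. We may assume that the logarithms of the coefficients are linearly independent over $\mathbb Q$. Otherwise, approximate them by ordered coefficients with this property, keeping $\eta$, $p$ and the sets $C_j$ fixed. Along a subsequence, the resulting allocation and reduction are constant and the bounded pairs $(z,y)$ converge. All conclusions are preserved in the limit.

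**Step 1: Finding the weights.** Let $\beta_r(z)$ be the $(s_r+1)$-st highest bid on $r$. For $\varepsilon>0$, define the continuous functions
$$x^\varepsilon_{irh}(z)=\min\Big\{1,\ \frac{\max\{0,\,z_ia_{irh}-\beta_r(z)\}}{\varepsilon}\Big\},\qquad y^\varepsilon_i(z)=\sum_{r,h}p_r(z)\,x^\varepsilon_{irh}(z).$$
The closed sets
$$K_j=\{z\in\Delta: z_j=\eta\ \text{ or }\ (z,y^\varepsilon(z))\in C_j\}$$
cover $\Delta$. Let $F_j$ be the set of points whose distance from $K_j$ is largest among their distances from $K_1,\dots,K_n$. The distance from $K_j$ is zero when $z_j=\eta$, so every $z$ lies in some $F_j$ with $z_j>\eta$. By the KKM theorem, all $n$ distances are equal at some point $z^\varepsilon$. One of them is zero, so $z^\varepsilon$ lies in every $K_j$.

Let $\varepsilon\to0$ along a sequence for which $z^\varepsilon$, $x^\varepsilon(z^\varepsilon)$ and $y^\varepsilon(z^\varepsilon)$ converge to $z$, $x$ and $y$. Then:

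- every $j$ has $z_j=\eta$ or $(z,y)\in C_j$;
- $y_i=\sum_{r,h}p_r(z)x_{irh}$;
- $x$ equals $1$ on bids above $\beta_r(z)$ and $0$ on bids below it;
- $x$ is positive on at most $s_r$ bids for $r$, as this holds for each $\varepsilon$.

The first property gives conclusion 2 for every $z$-optimal allocation.

**Step 2: The structure of ties.** Let $S_i$ contain one copy of $r$ for each bid of $i$ above $\beta_r(z)$. Let $q_r$ be the number of copies of $r$ left over. Let $T_r$ be the set of agents with a bid equal to $\beta_r(z)$. The coefficients are distinct, so each such agent has exactly one such bid. At least $s_r+1$ bids are at least $\beta_r(z)$, and hence $|T_r|\ge q_r+1$.

Call $i\in T_r$ a *user* of $r$ if $x$ is positive on this tied bid. Resource $r$ has at most $q_r$ users, and
$$p(S_i)\ \le\ y_i\ \le\ p(S_i)+\sum_{r\text{ used by }i}p_r.\tag{1}$$

Join each resource with $q_r\ge1$ to the agents in $T_r$. This graph is a forest. Indeed, multiplying the equalities between bids around a cycle would cancel the weights and leave a multiplicative relation between distinct coefficients. Root each tree at an agent. Every resource in the forest has one parent and at least $q_r$ children.

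**Step 3: Rounding.** Process the agents from the roots downward. When agent $i$ is reached, it has been decided whether $i$ gets a leftover copy of their parent resource. We maintain that $i$ gets one if $i$ uses that resource.

Give $i$ the bundle $S_i$ and this copy, if any. While the price of the bundle is below $y_i$, add one copy of another child resource that $i$ uses. By (1), the price reaches $y_i$.

Next, for each child resource $r$ of $i$, assign its remaining copies to distinct children of $r$, serving users first. There are enough children. Every child that uses $r$ gets a copy, because $r$ has at most $q_r$ users and $i$ took a copy only if $i$ is one of them.

The resulting allocation is $z$-optimal and has $p(X_i)\ge y_i$. If $X_i\ne S_i$, delete the last copy added. This was either the parent's copy, whose deletion leaves $S_i$, or a copy added while the price was below $y_i$. If $X_i=S_i\neq\emptyset$, delete any copy. In every case $p(X_i^-)\le y_i$. ∎

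#### 3.2.3 Completing the Proof

*Proof of Theorem 3.2.* **Part 1.** Take $a_{ir1}=u_i(r)$ and define
$$p_r(z)=\max_i z_iu_i(r),\qquad v_i(z)=\max_r\frac{u_i(r)}{p_r(z)}.$$
The vector $v(z)$ is continuous in $z$. It is a coordinatewise maximum of scaled types, so it lies in $V$. Let
$$C_j=\{(z,y):y_j\le y_i+\ell_{ij}(v(z))\text{ for all }i\ne j\}.\tag{2}$$
These closed sets form a cover. Otherwise, at some pair $(z,y)$, every $j$ has a predecessor $i$ with $\ell_{ij}(v(z))<y_j-y_i$. Following predecessors produces a cycle of negative length.

Apply Lemma 3.5. The allocation maximizes $\sum_iz_iu_i(X_i)$, so it is fPO. By definition, $u_i(r)\le v_ip_r$ and $v_i\le1/z_i$. For $r\in X_i$ we have $u_i(r)=p_r/z_i$, which forces $u_i(r)=v_ip_r$. Thus (P1) holds with $E=0$. If $X_j\ne\emptyset$, then
$$p(X_j^-)\le y_j\le y_i+\ell_{ij}(v)\le p(X_i)+\ell_{ij}(v),$$
which is (P2). Observation 3.4 finishes this part.

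**Part 2.** Suppose a cycle has length $-\kappa<0$ at some $v\in V$. Set
$$D=\max_{i\neq j}|\ell_{ij}(v)|,\qquad M=n(D+\kappa),\qquad\delta=\frac{\kappa}{2nM}.$$
Take $m$ resources of type $(M/m)v$. Suppose a complete allocation satisfies the notion after at most $\delta m$ deletions per bundle, and let $y_i=(M/m)|X_i|$. We claim that
$$y_j-y_i\le\ell_{ij}(v)+\frac{\kappa}{2n}\qquad\text{whenever }X_j\ne\emptyset.\tag{3}$$
The reduced bundle of $j$ has amount $y_j'\ge y_j-\kappa/(2n)$. For (N1), the claim is immediate. For (N2) with judge $k$, either $y_j'<\tau_{ij}/v_k$, or a portion of amount $\tau_{ij}/v_k$ shows that $y_j'-\tau_{ij}/v_k\le y_i$. Both cases give (3).

Some agent has $y_j\ge D+\kappa$, so by (3) every bundle is nonempty. Summing (3) around the cycle gives $0\le-\kappa+\kappa/2$, a contradiction. ∎

Part 2 uses only inequality (3). It therefore also applies if (N2) is replaced by a condition in the style of min-EF1-init, with a set $X^*$ of whole resources and a minimum over $J_{ij}$ for each resource.

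### 3.3 Zero Utilities, Diminishing Returns, and Chores

**Zero utilities.** If a notion satisfies (H), a complete allocation satisfying it also exists for nonnegative additive utilities. To see this, add $\varepsilon$ to every $u_i(r)$ and apply Theorem 3.2. Along a sequence $\varepsilon\to0$, the allocation, reduction and judges are constant. A portion that meets the judge's threshold in the original instance meets it in every perturbed one, so (N1) and (N2) pass to the limit.

Efficiency can be lost in this limit, and unavoidably so. Take $b=(0,2)$ and two resources of types $(1,0)$ and $(0,1)$. The only PO allocation violates (N1) for $\tau_{12}=-2$.

**Diminishing returns.** Let resource $r$ have $s_r$ copies. Utilities are *separable concave* if $u_i(x)=\sum_rg_{ir}(x_r)$, where each $g_{ir}$ is concave and strictly increasing on $[0,\infty)$ and linear between consecutive integers. This class contains the example with which Boehmer and Kreisel show that min-EF1-init can fail for submodular utilities. In (N2), we read $u_k(Y)$ as the judge's gain $u_k(X_k+Y)-u_k(X_k)$. This changes nothing for additive utilities.

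**Theorem 3.6.** *If a notion satisfies (H), then every instance with separable concave utilities has a complete fPO allocation that satisfies it in this sense.*

*Proof.* Apply Lemma 3.5 with $a_{irh}=g_{ir}(h)-g_{ir}(h-1)$. Let $p_r(z)$ be the $s_r$-th highest bid, let $v_i(z)=1/z_i$, and use the cover (2). As before, (P2) holds with $E=0$.

The slopes of $g_{ir}$ to the left of $X_{ir}$ are at least $v_ip_r$, and those to the right are at most $v_ip_r$. When $X_{ir}=s_r$, the latter holds because $i$'s last bid is the price. Hence
$$u_i(x)-u_i(X_i)\le v_i\big(p(x)-p(X_i)\big)\qquad\text{for all }x\ge0.\tag{4}$$
Dividing by $v_i$ and summing over the agents proves fPO. Taking $x=X_j^-$ proves (N1). For (N2), let $k\in J_{ij}$ have minimum $v_k$. If $k$ gains at least $\tau_{ij}$ from $Y$, then $p(Y)\ge\ell_{ij}(v)$ by (4). Thus $p(X_j^--Y)\le p(X_i)$, and (4) gives (N2). ∎

**Chores.** Now let the resources be chores with additive costs $d_i(r)>0$. An allocation satisfies a self-judged notion if it has a reduction with
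$$d_i(X_i^-)\le d_i(X_j)+\tau_{ij}\qquad\text{for all }i\ne j\text{ with }X_i\ne\emptyset.$$

**Theorem 3.7.** *For self-judged notions, both parts of Theorem 3.2 hold for chores, with domains closed under coordinatewise minima instead of maxima.*

*Proof.* Apply Lemma 3.5 with $a_{ir1}=1/d_i(r)$ and
$$p_r(z)=\min_i\frac{d_i(r)}{z_i},\qquad v_i(z)=\min_r\frac{d_i(r)}{p_r(z)}.$$
Let $C_i$ require $y_i\le y_j+\ell_{ij}(v(z))$ for all $j\ne i$. Again $v(z)\in V$, and an uncovered pair would give a negative cycle.

The allocation minimizes $\sum_id_i(X_i)/z_i$, so it is fPO. Moreover, $d_i(r)\ge v_ip_r$, with equality on $X_i$. If $X_i\ne\emptyset$, then
$$d_i(X_i^-)\le v_iy_i\le v_iy_j+\tau_{ij}\le d_i(X_j)+\tau_{ij}.$$
For part 2, use the same instance as before. Inequality (3) becomes $y_i-y_j\le\ell_{ij}(v)+\kappa/(2n)$ whenever $X_i\ne\emptyset$, and the rest is unchanged. ∎

## 4 The Strongest Satisfiable Notion

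We return to goods with positive additive utilities and apply the dichotomy to initial utilities.

### 4.1 Judged EF1 with Initial Utilities

Having fewer judges makes a notion stronger. The next theorem shows that the agents consulted by min-EF1-init are exactly those who cannot be left out.

**Theorem 4.1.** *Fix initial utilities $b$. A notion with $\tau_{ij}=b_i-b_j$ is satisfied by a complete allocation in every instance if and only if $J_{ij}\supseteq P_i$ whenever $b_i>b_j$.*

*Proof.* By Theorem 3.2 and Proposition 3.3, we must check (H).

Suppose $b_i>b_j$ and $k\in P_i\setminus J_{ij}$. Take $S=\{k\}$ and the cycle $k\to i\to j\to k$, omitting the last arc if $k=j$. The first arc contributes $b_k-b_i$, the second contributes $0$, and the last contributes at most $\max\{0,b_j-b_k\}$. The total is at most $\max\{b_k,b_j\}-b_i<0$.

Conversely, suppose the inclusions hold, and let $S\ne\emptyset$. Put $\theta=\min_{k\in S}b_k$ and $c_i=\max\{b_i,\theta\}$. Every arc $(i,j)$ contributes at least $c_i-c_j$:

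- If $b_i>b_j$ and $b_i>\theta$, then $J_{ij}$ meets $S$, and the arc contributes $b_i-b_j\ge c_i-c_j$.
- If $b_i>b_j$ and $b_i\le\theta$, it contributes at least $0=c_i-c_j$.
- If $b_i\le b_j$ and $i\in S$, it contributes $b_i-b_j=c_i-c_j$.
- If $b_i\le b_j$ and $i\notin S$, it contributes $0\ge c_i-c_j$.

These lower bounds sum to zero around a cycle. ∎

We call the notion with $J_{ij}=P_i$ for all $b_i>b_j$ *judged-EF1-init*. It implies min-EF1-init if a second resource may be disregarded when $b_i>b_j$. Indeed, add resources of $X_j^-$ to $X^*$ as long as the judge's value stays below $b_i-b_j$, and disregard the next one, if any. The second resource cannot be avoided together with fPO.

**Example 4.2.** Let $b=(0,3)$. There are two large resources of type $(5,4)$ and one small resource of type $(3,3)$. If agent 1 holds the small resource and agent 2 holds a large one, both gain by trading the small resource for two thirds of the large one. So in an fPO allocation, agent 1 has nothing, one large resource, both large resources, or everything.

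In the first two cases, agent 1 violates min-EF1-init, since $5<3+3$. In the last two, only $X^*=\emptyset$ is permitted, and agent 2 violates it, since $3<4$. Giving agent 1 exactly the two large resources is judged-EF1-init.

Min-EF1-init can treat a richer agent harshly when some poorer agent has little use for most resources. Our allocations give a further guarantee that does not involve a judge. For $P_i\ne\emptyset$, let
$$f_i=\min_{k\in P_i}\big(b_k+u_k(X_k^-)\big)$$
be the lowest outcome, up to one resource, of an agent who starts behind $i$. The *floor bound* requires
$$u_i(X_i)\ \ge\ \frac{f_i-b_i}{f_i-b_j}\,u_i(X_j^-)\qquad\text{whenever }j\in P_i\text{ and }f_i>b_i.$$
Thus, once everyone who started behind $i$ has risen far above $b_i$, agent $i$ nearly has the ordinary EF1 guarantee.

**Theorem 4.3.** *Every instance has a complete fPO allocation that is judged-EF1-init and satisfies the floor bound with the same reduction. Each agent can use one judge for all comparisons with poorer agents.*

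*Proof.* Take the allocation and certificate from the proof of Theorem 3.2. By Observation 3.4, an agent $k\in P_i$ with minimum $v_k$ serves as judge for $i$.

For later use, we derive the floor bound from a certificate with any error $E$. If $f_i>b_i$, all agents in $P_i$ have nonempty bundles. By the definition of $f_i$ and (P2),
$$\frac{f_i-b_i}{v_k}\le p(X_k^-)-\frac{b_i-b_k}{v_k}\le p(X_i)+E.$$
For $j\in P_i$, (P1) and (P2) give
$$u_i(X_j^-)\le v_i\Big(p(X_i)+\frac{b_i-b_j}{v_k}+2E\Big).$$
Multiplying by $f_i-b_i$ and inserting the first inequality yields
$$(f_i-b_i)\,u_i(X_j^-)\le(f_i-b_j)\big(u_i(X_i)+2Ev_i\big).\tag{5}$$
For $E=0$, this is the floor bound. ∎

**Example 4.4.** This is a variant of Example 4.3 of Boehmer and Kreisel. Let $b=(0,0,10)$. Two resources have type $(500,0.01,0.01)$, and 98 have type $(0.01,50,50)$. Give the first two to agent 1 and the rest to agent 2. This allocation is min-EF1-init and fPO, although agent 3 gets nothing. The floor bound excludes it: since $f_3=500$, it demands $u_3(X_3)\ge0.98\,u_3(X_2^-)$.

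### 4.2 A Descending Auction Guaranteeing Judged EF1

**Idea.** We maintain a complete allocation, weights $z$, and a target outcome $L$. Agent $i$ bids $z_iu_i(r)$ on resource $r$. For $t\ge b_{\min}=\min_kb_k$, let
$$W(t)=\max\{z_k:b_k\le t\},\qquad T_i(L)=\int_{b_i}^LW(t)\,dt.$$
Thus $T_i(L)$ is the money needed to lift $i$ to $L$, where each step is paid for at the rate of the most demanding agent who has to climb it. It is negative if $L<b_i$.

Obtain $X_i^-$ by deleting $i$'s most valuable resource. Agent $i$ is *behind* at $L$ if $z_iu_i(X_i)<T_i(L)$. Agent $i$ is *ahead* if $X_i\ne\emptyset$ and $z_iu_i(X_i^-)>T_i(L)$. Agents who are ahead lower their bids until they lose resources. As in Barman et al. (2018), integrality turns sufficiently accurate prices into exact guarantees.

**Algorithm 1.** The utilities are integers in $[1,U]$. Set $\varepsilon=1/(8m^2U^3)$, $L=b_{\min}$, and $z_i=1$ for all $i$. Give each resource to a highest bidder. Then repeat:

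1. If nobody is behind, increase $L$ by $\varepsilon$.
2. Otherwise, if some agent $i$ is ahead:
   - if $i$ is strictly outbid on a resource in $X_i$, move that resource to a highest bidder;
   - if not, divide $z_i$ by $1+\varepsilon$.
3. Otherwise, return $X$.

**Theorem 4.5.** *For integer initial utilities and integer utilities in $[1,U]$, Algorithm 1 returns a complete PO allocation that is judged-EF1-init and satisfies the floor bound. Its running time is polynomial in $U$ and the input length.*

*Proof.* **Invariants.** An agent lowers their weight only while they hold resources and are a highest bidder on all of them. Weights never increase. Hence every owner's bid is within a factor $1+\varepsilon$ of the highest bid, and all weights are within a factor $(1+\varepsilon)U\le2U$ of one another.

Next, Step 2 never makes an agent newly behind at any target $L'\le L$. Lowering a weight cannot increase $\max\{0,T_k(L')\}$ for any $k$, so only the acting agent $i$ needs checking. After the step, $z_iu_i(X_i)$ is at least the old value of $z_iu_i(X_i^-)$. This is clear for a transfer. For a change of weight, it follows from $u_i(X_i^-)\le(1-1/m)u_i(X_i)$ and $\varepsilon\le1/m$. So $i$ is not behind at $L$, and hence not at $L'$.

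The first iteration executes Step 1. From then on, nobody is behind at $L-\varepsilon$.

**Running time.** A *phase* is a maximal run of Step 2. During a phase, the set of agents who are behind only shrinks. So some agent is behind before every step and never acts. That agent's weight is constant, and thus each weight is lowered at most $\log_{1+\varepsilon}(4U^2)$ times in the phase. Between two changes of weight, each resource moves at most once.

A poorest agent is behind whenever $L>b_{\min}+mU$, so there are $O(mU/\varepsilon)$ phases. The weights are powers of $1+\varepsilon$ with polynomially bounded exponents, which also bounds the bit lengths.

**Correctness.** At termination, scale the weights so that the largest is $1$. Let $p_r$ be the owner's bid on $r$, let $v_i=1/z_i\le2U$, and set
$$E=\varepsilon mU=\frac1{8mU^2}.$$
Since $z_iu_i(r)\le(1+\varepsilon)p_r$ and $p_r\le U$, condition (P1) holds. Nobody is ahead at $L$ or behind at $L-\varepsilon$. So for $X_j\ne\emptyset$,
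$$p(X_j^-)-p(X_i)\le T_j(L)-T_i(L-\varepsilon)\le\int_{b_j}^{b_i}W(t)\,dt+\varepsilon\le\ell_{ij}(v)+E.$$
The last step uses $W\ge z_i$ on $[b_i,b_j]$ if $b_i\le b_j$, and $W\le\max_{k\in P_i}z_k$ on $[b_j,b_i)$ otherwise. Thus (P2) holds.

By Observation 3.4, (N1) and (N2) hold up to an error of $6UE<1/U$. A violation of (N1) would be at least $1$. The worst portion in (N2) solves a fractional knapsack problem, whose optimal value has denominator at most $U$. So a violation of (N2) would be at least $1/U$. Hence both hold exactly.

Since $f_i-b_j\le mU$, the error term in (5) is at most $4mU^2E<1$. The other terms are integers, so the floor bound holds.

Finally, no allocation exceeds the weighted welfare of $X$ by more than $\varepsilon p(R)\le E$. A Pareto improvement would exceed it by at least $1/(2U)>E$. ∎

### 4.3 Interpolating Between Poorer and Richer Agents

Boehmer and Kreisel ask for notions that favor richer agents or interpolate between the two sides. For $\alpha,\beta\ge0$, let *$(\alpha,\beta)$-EF1-init* be the self-judged notion with
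$$\tau_{ij}=\begin{cases}\alpha(b_i-b_j)&\text{if }b_i\le b_j,\\ \beta(b_i-b_j)&\text{if }b_i>b_j.\end{cases}$$
Poorer agents have their full EF1-init guarantee if $\alpha=1$, and richer agents have theirs if $\beta=1$. For $\gamma>0$, let
$$V_\gamma=\{v\in\mathbb R^n_{>0}:v_i\le\gamma v_k\text{ whenever }b_k<b_i\}.$$
This set is closed under scaling, maxima and minima. The case $\gamma=1$ is what Boehmer and Kreisel call diminishing utilities.

**Corollary 4.6.** *Suppose the initial utilities are not all equal. For goods, and likewise for chores, every instance over $V_\gamma$ has a complete $(\alpha,\beta)$-EF1-init allocation if and only if $\beta\ge\gamma\alpha$. In that case the allocation can be chosen fPO.*

*Proof.* Let $\beta\ge\gamma\alpha$ and fix a cycle. It crosses each threshold $t\notin\{b_1,\dots,b_n\}$ upward as often as downward. Charge $-\alpha/v_k$ for an upward crossing from $k$, and $\beta/v_i$ for a downward crossing from $i$. Since $b_k<t<b_i$, we have $\beta/v_i\ge\alpha/v_k$, so the total charge is nonnegative. Its integral over $t$ is the length of the cycle.

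Let $\beta<\gamma\alpha$. Choose $k$ with the lowest and $i$ with the second-lowest value of $b$. Set $v=1$ on the lowest value, $v=\gamma$ on the second-lowest, and sufficiently small successive rates above, so that $v\in V_\gamma$. The cycle $k\to i\to k$ has length $(b_i-b_k)(\beta/\gamma-\alpha)<0$. Theorems 3.2 and 3.7 give both directions. ∎

## 5 Deciding Whether an EF1-init Allocation Exists

Identical resources determine whether a notion is always satisfiable. We now show that, for EF1-init, individual instances of this kind can also be decided efficiently. Here we use the original definition from Section 2.

**Theorem 5.1.** *For identical resources, the existence of a complete EF1-init allocation can be decided with $O((nm)^6)$ arithmetic operations.*

The idea is to describe an allocation by a convex function. Each agent constrains this function in two places that may be far apart. Counting lets us check all these constraints in one pass.

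*Proof.* Let $v_i>0$ be $i$'s utility for a resource. A *slot* is a pair $(i,s)$ with $0\le s<m$, and its *line* is $g_{is}(t)=b_i+st$. Bundle sizes $x_1,\dots,x_n$ are EF1-init exactly if
$$b_i+x_iv_i\ge g_{j,x_j-1}(v_i)\qquad\text{for all }i,j\text{ with }x_j\ge1.$$

Let $H$ be the upper envelope on $[0,\infty)$ of a nonempty set of these lines. Call a slot $(i,s)$

- *forced* if $g_{is}(v_i)<H(v_i)$;
- *forbidden* if $g_{is}(t)>H(t)$ for some $t\ge0$;
- *free* if it is neither.

Let $N_1,N_2,N_3$ count these three kinds of slots. No slot is both forced and forbidden if and only if $N_1+N_2+N_3=nm$. We claim that a complete EF1-init allocation exists if and only if some $H$ satisfies
$$N_1+N_2+N_3=nm\qquad\text{and}\qquad N_1\le m\le nm-N_2.\tag{6}$$

**(⇒)** Let $H$ be the envelope of the lines $g_{j,x_j-1}$ with $x_j\ge1$. The $m$ slots with $s<x_i$ are not forbidden, and the other slots are not forced. This gives (6).

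**(⇐)** Each agent's forced slots form a prefix of their slots, and their forbidden slots form a suffix. By (6), we can choose sizes summing to $m$ such that the slots with $s<x_i$ include all forced slots and no forbidden one. If $x_j\ge1$ and $i\ne j$, then $x_i<m$, and
$$g_{i,x_i}(v_i)\ge H(v_i)\ge g_{j,x_j-1}(v_i).$$

It remains to search for $H$. An envelope is a sequence of lines with slopes $\sigma_1<\dots<\sigma_q$ and breakpoints $0=t_0<t_1<\dots<t_q=\infty$. Validity of such a sequence can be checked on consecutive triples of lines, using markers for the two ends.

Consider a slot with $v_i\in(t_{e-1},t_e]$. Line $e$ determines whether it is forced. By convexity, it is free exactly if $g_{is}(v_i)=H(v_i)$ and $s$ lies between the left and right slopes of $H$ at $v_i$.

Now consider a slot with $\sigma_{e-1}<s\le\sigma_e$, where $\sigma_0=-1$. The concave function $g_{is}-H$ is maximized at $t_{e-1}$, so its value there determines whether the slot is forbidden. Slots with $s>\sigma_q$ are always forbidden.

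Thus each of $N_1,N_2,N_3$ is a sum of terms that depend on three consecutive lines. All terms can be precomputed with $O((nm)^4)$ operations. A dynamic program builds the sequence in order of slope, storing the last two lines and the three partial sums. It has $O((nm)^5)$ states and $O(nm)$ transitions per state, and it tests (6) at the end. ∎

**Proposition 5.2.** *Deciding whether a complete EF1-init allocation exists is NP-complete, even if all resource utilities and initial utilities lie in $\{0,1\}$.*

*Proof.* Membership in NP is clear. We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete (Lovász, 1973). The resources are the vertices and one extra resource $r^*$. Two color agents have initial utility $0$ and value only $r^*$. Each hyperedge has an agent with initial utility $1$ who values its three vertices.

Some color agent ends with utility $0$, so no hyperedge agent can receive a resource in an EF1-init allocation. The color agents never violate EF1-init toward each other. A hyperedge agent with an empty bundle violates it toward a color agent exactly if that agent holds all three vertices. So a complete EF1-init allocation exists if and only if the hypergraph is 2-colorable. ∎

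## 6 Discussion

For notions given by tolerances and judges, and for positive additive utilities, satisfiability is decided by a single divisible good. Indivisibility then costs one resource per bundle, and fractional Pareto optimality costs nothing further. A designer can therefore test a proposed notion by checking its cycles.

**Limitations.** The dichotomy concerns the class in Definition 3.1 and guarantees over a whole domain. An inconsistent notion may still be satisfiable on a given instance. The floor bound says nothing if a poorer agent passes $b_i$ only thanks to the deleted resource, as happens in the original example of Boehmer and Kreisel. Finally, the general existence proof gives no efficient algorithm. For chores, none should be expected, because zero tolerances already give a PPAD-hard problem (Shah, 2026).

**Directions for Future Work.** Can a judged-EF1-init and fPO allocation be computed in polynomial time, as is possible without initial utilities? Does every consistent notion for goods admit a pseudo-polynomial algorithm? Finally, Pareto optimality must be dropped for general submodular utilities, but condition (H) might still suffice for a complete allocation.
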